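# ASAGA as Implemented: Linear Speedup without Independence or Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for ASAGA, the asynchronous version of SAGA, concerns an idealized algorithm that reads the entire shared memory at every iteration. We prove linear convergence of the practical algorithm, which samples first, reads only one support, and uses a stored average that biases its updates. The scheduler may be adversarial and may see every sample once it is drawn. We also replace the factor $\sqrt\Delta$ in the known speedup condition by a spectral quantity that is at most $\Delta$ and can be arbitrarily small when $\Delta=1$. This improved condition holds on all problems for the idealized algorithm, and on linear models for the practical one. It is tight up to a constant on every least-squares problem with nonnegative data whose Hessian has condition number at least 3.

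## 1 Introduction

We study lock-free parallel methods for the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
The factors $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa=L/\mu$. Sequential SAGA (Defazio et al., 2014) converges geometrically with rate factor $\Omega(\min\{1/n,1/\kappa\})$.

Leblond, Pedregosa and Lacoste-Julien (2017) introduced ASAGA. Let $\tau$ bound the overlap between iterations, and let $\Delta$ be the largest fraction of factors sharing a coordinate. For $\tau<n/10$, their main theorem allows step sizes of order at most $1/(L(1+\tau\sqrt\Delta))$. It gives the sequential rate per iteration, hence a linear speedup, when
$$\tau\le O(n)\quad\text{and}\quad \tau\le O\big(\Delta^{-1/2}\max\{1,n/\kappa\}\big).\tag{1}$$

Those authors point out two gaps. First, the analyzed algorithm reads the whole parameter vector and all $n$ stored gradients before each sample. Their implementation avoids this cost, and so loses both the independence and the unbiasedness used in the proof. Second, one frequent feature makes $\Delta$ of order one, and they leave a finer bound as an open problem.

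**Contributions.** Section 2 introduces spectral constants that replace $\Delta$. Section 3 gives three results.

- Theorem 1 strengthens the original theorem under the original hypotheses. It allows a step size of order $1/(L+\tau\Lambda_0)$, where $\Lambda_0\le L\Delta$.
- Theorem 2, our main result, proves linear convergence of the implemented algorithm under adaptive scheduling. For linear models it allows a step size of order $1/(L+\tau\Lambda)$, where $\Lambda\le L\Delta$ is determined by the spectral norm of the entrywise absolute value of the data matrix. The step size involves no logarithm, no dimension and no knowledge of $\mu$.
- Proposition 4 shows that the resulting speedup condition is necessary for nonnegative least squares, problem by problem.

**Related Work.** Lock-free SGD was analyzed by Niu et al. (2011). Mania et al. (2017) introduced perturbed iterates, which we also use. They treat reads that depend on the sample for SGD with bounded gradients. Leblond et al. (2018, footnote 9) state the extension to ASAGA as an open problem, and their own analysis retains (1). Zhou et al. (2021) accelerate asynchronous SVRG. They improve the dependence on $\kappa$, but keep both (1) and the independence assumption, which they report no known way to avoid.

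Adaptive schedulers have been handled for SGD by Alistarh et al. (2018) and for coordinate descent by Cheung et al. (2018). From the latter we take the idea of dominating errors by quantities that can be averaged over the samples. Neither method has a gradient table. Entrywise matrix bounds are classical in asynchronous iterations (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989).

We borrow three further tools: separating the mean and the noise of delayed updates (Stich and Karimireddy, 2020), measuring progress with the Moreau envelope (Davis and Drusvyatskiy, 2019), and refreshing a reference point at random times (Hofmann et al., 2015).

**Notation.** Absolute values, maxima and inequalities of vectors are entrywise, and matrix norms are spectral. $S_i$ is the set of coordinates on which $f_i$ depends. We write $B_i(x,y)=f_i(x)-f_i(y)-\langle f_i'(y),x-y\rangle$ and $B=\frac1n\sum_iB_i$.

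A *table* is a family $a=(a_i)_{i\le n}$ with $a_i$ supported on $S_i$. Its mean is $\bar a$, and $\nabla(x)=(f_i'(x))_i$ is the table of gradients. We measure tables by
$$N(a)^2=\frac1n\sum_i\|a_i\|^2+\tau\Big\|\frac1n\sum_i|a_i|\Big\|^2 .$$
The letter $C$ denotes absolute constants that may change from line to line.

## 2 Sparse SAGA and a Finer Measure of Sparsity

**Sparse SAGA.** Let $p_v$ be the fraction of the sets $S_i$ that contain $v$, so that $\Delta=\max_vp_v$. Strong convexity forces $p_v\ge1/n$. Let $D=\operatorname{diag}(1/p_v)$, and let $D_i$ be $D$ with the entries outside $S_i$ set to zero. Then $\frac1n\sum_iD_i=I$. Sparse SAGA keeps a table $\alpha$, draws $i$ uniformly, and sets
$$x^+=x-\gamma\big(f_i'(x)-\alpha_i+D_i\bar\alpha\big),\qquad \alpha_i^+=f_i'(x).$$

**Definition 1 (Interference constants).** $\Lambda_0$ is the smallest number such that, for all $x,y$,
$$\Big\|\frac1n\sum_i|f_i'(x)-f_i'(y)|\Big\|^2\le2\Lambda_0B(x,y).$$
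*Majorants* are symmetric matrices $M_i$ with nonnegative entries, supported on $S_i\times S_i$, such that $|f_i'(x)-f_i'(y)|\le M_i|x-y|$ for all $x,y$. Given majorants, set
$$\Lambda=\Big\|\frac1n\sum_iM_i\Big\|,\qquad\Sigma=\Big\|\frac1n\sum_iM_i^2\Big\|.$$

Lemma 1 in the appendix shows that $\mu\le\Lambda_0\le\min\{\Lambda,L\Delta\}$. Majorants always exist. If $|S_i|\le s$ for all $i$, then $M_i=L\mathbf 1_{S_i}\mathbf 1_{S_i}^\top$ gives $\Lambda\le Ls\Delta$ and $\Sigma\le L^2s^2\Delta$.

**Linear Models.** Let $A$ be a data matrix with rows $A_i^\top$ supported on $S_i$. Let
$$f_i(x)=\varphi_i(A_i^\top x)+\tfrac\lambda2x^\top D_ix,$$
where $\lambda\ge0$ and $\varphi_i$ is convex and $\beta$-smooth. This covers ridge and logistic regression, with $L=\max_i\|\beta A_iA_i^\top+\lambda D_i\|$.

We take $M_i=\beta|A_i||A_i|^\top+\lambda D_i$. Changing the signs of coordinates shows that $\max_i\|M_i\|=L$. Since the $M_i$ are positive semidefinite,
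$$\Lambda=\frac\beta n\big\||A|\big\|^2+\lambda,\qquad \frac Ln\le\Lambda\le L\Delta,\qquad\Sigma\le L\Lambda.\tag{2}$$
For nonnegative data, $\Lambda$ is the usual smoothness constant of $f$.

To compare $\Lambda/L$ with $\Delta$, take $\lambda=0$ and binary rows with $s$ ones. Bounding $\|AA^\top\|$ by its largest row sum gives $\Lambda/L\le\max_i\frac1s\sum_{v\in S_i}p_v$. Feature frequencies are therefore averaged within each sample. With an intercept and all other frequencies at most $1/s$, we have $\Delta=1$ but $\Lambda/L\le2/s$.

## 3 Asynchronous Parallel Sparse SAGA

### 3.1 The two algorithms

Both algorithms are from Leblond et al. (2017). The shared memory starts at $x_0$ and an arbitrary table $\alpha^0$. Each core repeats the steps below, where hats denote values read.

**Algorithm 1 (full read).**
1. Read $x$ and the whole table $\alpha$.
2. Draw $i$ uniformly.
3. Set $g=f_i'(\hat x)-\hat\alpha_i+D_i\frac1n\sum_j\hat\alpha_j$.
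4. For $v\in S_i$, add $-\gamma[g]_v$ to $[x]_v$ and overwrite $[\alpha_i]_v$ with $[f_i'(\hat x)]_v$.

**Algorithm 2 (implementation).** The memory also holds a vector $m$, initially $\bar\alpha^0$.
1. Draw $i$ uniformly.
2. Read $x$, $\alpha_i$ and $m$ on $S_i$ only.
3. Set $\delta=f_i'(\hat x)-\hat\alpha_i$ and $g=\delta+D_i\hat m$.
4. For $v\in S_i$, add $-\gamma[g]_v$ to $[x]_v$, add $[\delta]_v$ to $[\alpha_i]_v$, and add $[\delta]_v/n$ to $[m]_v$.

### 3.2 Analysis setup

An execution interleaves draws with atomic reads and writes of single scalars. Reads of vectors may be inconsistent. The scheduler can choose the next operation using the entire history, including all samples drawn so far.

We label iterations $t=0,1,\dots$ in the order of their draws. For Algorithm 1 this is the "after read" labeling. Let $\mathcal F_t$ be the history, and $X_t$ the content of the shared vector $x$, just before draw $t$.

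**Property 1 (fresh samples).** The index $i_t$ is uniform and independent of $\mathcal F_t$.

This is only a property of the random number generator. In Algorithm 2, the values read by iteration $t$ may depend on $i_t$ and on later samples.

**Assumption 1 (bounded overlaps).** There is an integer $\tau\ge1$ such that iteration $t$ ends before iteration $t'$ starts whenever $t'>t+\tau$.

### 3.3 Convergence and speedup results

There are absolute constants $c,C>0$ for which the following statements hold.

**Theorem 1 (Full-read ASAGA).** Suppose $\tau\le n$ and $0<\gamma\le c/(L+\tau\Lambda_0)$. With $\rho=\frac14\min\{1/n,\gamma\mu\}$, Algorithm 1 satisfies, for all $t$,
$$\mathbb Ef(\hat x_t)-f(x^*)\le Ce^{-\rho t}\Big(\frac{\|x_0-x^*\|^2}\gamma+\gamma n\,N\big(\alpha^0-\nabla(x^*)\big)^2\Big).$$

**Theorem 2 (Implemented ASAGA).** Suppose $\tau\le cn$ and
$$0<\gamma\le\frac c{L+\tau\Lambda+\sqrt{\tau\Sigma}}.$$
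With $\rho=c\min\{1/n,\gamma\mu\}$, Algorithm 2 satisfies, for all $t$,
$$\mathbb Ef(X_t)-f(x^*)\le\frac C\rho\,e^{-\rho t}\Big(f(x_0)-f(x^*)+\gamma N\big(\alpha^0-\nabla(x_0)\big)^2\Big).$$
For linear models, the denominator in the step size is at most $\frac32(L+\tau\Lambda)$.

**Corollary 3 (Speedup condition).** With the largest step size allowed above, the rate factor is $\Omega(\min\{1/n,1/\kappa\})$ in each of the following cases.

| Algorithm | Problems | Condition |
|---|---|---|
| 1 | all | $\tau\le n$ and $\tau\le O\big(\frac L{\Lambda_0}\max\{1,\frac n\kappa\}\big)$ |
| 2 | linear models | $\tau\le c\,\frac L\Lambda\max\{1,\frac n\kappa\}$ |
| 2 | supports of size at most $s$ | $\tau\le cn$ and $\tau\le O\big(\frac1{s^2\Delta}\max\{1,\frac n\kappa\}\big)$ |

**Proposition 4 (Tightness).** Take any linear model with $A\ge0$ and $\varphi_i(u)=\frac12(u-b_i)^2$. Let $\mu$ be the smallest eigenvalue of its Hessian, and suppose $\Lambda\ge3\mu$. For every $\tau$, there are a starting point and a schedule satisfying Assumption 1 such that, for both algorithms, every $\gamma>0$ and every multiple $t$ of $\tau$,
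$$\mathbb Ef(X_t)-f(x^*)\ge\frac\mu2\exp\Big(-\frac{6\mu t}{\tau\Lambda}\Big).$$

On each such problem, a rate factor $\Omega(\min\{1/n,1/\kappa\})$ under all schedules therefore requires $\tau=O(\frac L\Lambda\max\{1,n/\kappa\})$.

**Comparison to related work.**

- Since $\Lambda_0/L\le\Delta\le\sqrt\Delta$, Theorem 1 implies the main theorem of Leblond et al. (2017) up to absolute constants.
- For linear models, Theorem 2 removes that theorem's independence and unbiasedness requirements. It also replaces $\Delta^{-1/2}$ in (1) by $L/\Lambda\ge\Delta^{-1}$.
- For nonnegative data, the inverse rate is $O(n+\kappa+\tau\Lambda/\mu)$, where $\Lambda$ is the smoothness constant of $f$. Gazagnadou et al. (2019) obtain this expression, up to a logarithm, for *synchronous* mini-batch SAGA with batch size $\tau$.

### 3.4 Proof outline

The proof of Theorem 2 must overcome two obstacles.

*Reads depend on current and future samples.* We expand the read errors along chains of iterations, each of which may have seen the writes of the next. A second moment involves two chains. Both follow the order in which reads are completed, so their union is again a chain. This keeps the number of patterns exponential, rather than factorial, in the length, and the expansion converges (Lemmas 2–4).

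*The update is biased.* In the usual expansion of $\|x-x^*\|^2$, the bias is multiplied by $x-x^*$, which costs a factor depending on $\kappa$. We measure distance to a moving anchor instead. At random times the anchor is reset to a proximal point of the current iterate. The resets create a contraction of order $1/n$ per iteration, independent of $\mu$, which absorbs the bias (Lemma 5). The anchor exists only in the analysis.

Lemma 6 then bounds the error of the table, including the effect of concurrent additions to one entry. A geometrically weighted sum, as in Leblond et al. (2017), finishes the proof.

## 4 Conclusions and future work

Full reads and unbiased updates are not needed for ASAGA to achieve a linear speedup in iteration count. For linear models the admissible overlap is governed by $\||A|\|$, and this is exact up to constants for nonnegative least squares.

Our results concern orders of magnitude: the constant $c$ produced by the proof of Theorem 2 is very small. For general factors with large supports, that theorem can lose a factor depending on the support size, which Theorem 1 does not. We have also not determined whether $\Lambda$ is necessary for signed data.

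---

**Appendix Outline.** Appendix A collects basic inequalities. Appendices B and C prove Theorems 1 and 2, and are independent of each other. Appendix D proves Corollary 3 and Proposition 4.

Throughout, $\tau\le n$. Each quantity at a fixed label is produced by a bounded number of updates, so all expectations are finite.

## A Basic inequalities

For a vector $b$, set $\|b\|_\star=N((D_ib)_i)$.

**Lemma 1.**

(a) $N$ is a norm, nondecreasing in $|a|$. Moreover, $\|b\|_\star^2=b^\top Db+\tau\|b\|^2\le2n\|b\|^2$ and $\|\bar a\|_\star\le N(a)$.

(b) For all $x,y$ and all $h\ge0$,
$$\|f_i'(x)-f_i'(y)\|^2\le2LB_i(x,y),\qquad\big\langle|f_i'(x)-f_i'(y)|,h\big\rangle-\tfrac12h^\top M_ih\le B_i(x,y).$$

(c) $f$ is $\Lambda_0$-smooth, $\mu\le\Lambda_0\le\min\{\Lambda,L\Delta\}$, and $N(\nabla(x)-\nabla(y))^2\le2(L+\tau\Lambda_0)B(x,y)$.

(d) If $\chi\in\{0,1\}^n$ is independent of the table $a$ and $\mathbb E\chi_j\le p$ for all $j$, then $\mathbb EN((\chi_ja_j)_j)^2\le p\,\mathbb EN(a)^2$.

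*Proof.* At most $np_v$ vectors of a table are nonzero at $v$. Cauchy–Schwarz gives
$$\Big(\frac1n\sum_i|[a_i]_v|\Big)^2\le\frac{p_v}n\sum_i[a_i]_v^2.\tag{3}$$
Part (a) follows from (3), the definitions and $p_v\ge1/n$.

The first inequality in (b) is standard for smooth convex functions. For the second, integrating the majorant bound gives $B_i(x+h',x)\le\frac12|h'|^\top M_i|h'|$. Also,
$$0\le B_i(x+h',y)=B_i(x,y)+\langle f_i'(x)-f_i'(y),h'\rangle+B_i(x+h',x).$$
Choose $|h'|=h$, with signs opposite to those of $f_i'(x)-f_i'(y)$.

For (c), inequality (3) and the first part of (b) give $\Lambda_0\le L\Delta$. Averaging the second part with $h=\frac1{n\Lambda}\sum_i|f_i'(x)-f_i'(y)|$ gives $\Lambda_0\le\Lambda$. Adding the defining inequalities of $\Lambda_0$ for $(x,y)$ and $(y,x)$ gives $\|f'(x)-f'(y)\|^2\le\Lambda_0\langle f'(x)-f'(y),x-y\rangle$. Hence $f$ is $\Lambda_0$-smooth and $\mu\le\Lambda_0$. The bound on $N$ follows from (b) and the definition of $\Lambda_0$.

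For (d), expand $N^2$ into nonnegative terms and use $\chi_j\chi_{j'}\le\chi_j$. ∎

## B Proof of Theorem 1

Let $K=L+\tau\Lambda_0$ and $x_t=x_0-\gamma\sum_{u<t}g_u$. Write $g_t=G^t_{i_t}$, where $G^t$ is the table of possible updates at iteration $t$. The variables $x_t$, $\hat x_t$, $\hat\alpha^t$ and $G^t$ are $\mathcal F_t$-measurable, and $\bar G^t=f'(\hat x_t)$. Put
$$F_t=\mathbb Ef(\hat x_t)-f(x^*),\qquad h_t=\mathbb EN(\hat\alpha^t-\nabla(x^*))^2,\qquad s_t=\mathbb EN(G^t)^2,$$
and $q^t=|\nabla(\hat x_t)-\nabla(x^*)|$. Since $\nabla(x^*)$ has mean zero, Lemma 1 gives $\mathbb EN(q^t)^2\le2KF_t$ and $s_t\le4KF_t+8h_t$.

Let $a^u$ be nonnegative $\mathcal F_u$-measurable tables, and let $I$ be a fixed interval of labels. Splitting each term into its conditional mean and a martingale difference gives
$$\mathbb E\Big\|\sum_{u\in I}a^u_{i_u}\Big\|^2\le2\sum_{u\in I}\mathbb E\Big[\frac1n\sum_j\|a_j^u\|^2+|I|\,\|\bar a^u\|^2\Big].\tag{4}$$

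**Recursive inequality.** We have $|\hat x_t-x_t|\le\gamma\sum_{u=(t-\tau)_+}^{t-1}|g_u|$. By (4), $\mathbb E\|\hat x_t-x_t\|^2\le2\gamma^2\sum_{u=(t-\tau)_+}^{t-1}s_u$.

Strong convexity, $\|f'(x)\|^2\le2\Lambda_0(f(x)-f(x^*))$ and Young's inequality give
$$\langle x_t-x^*,f'(\hat x_t)\rangle\ge\tfrac12\big(f(\hat x_t)-f(x^*)\big)+\tfrac\mu4\|x_t-x^*\|^2-\big(\Lambda_0+\tfrac\mu2\big)\|\hat x_t-x_t\|^2.$$
Therefore $r_t=\mathbb E\|x_t-x^*\|^2$ satisfies
$$r_{t+1}\le\big(1-\tfrac{\gamma\mu}2\big)r_t-\gamma F_t+\gamma^2s_t+6\gamma^3\Lambda_0\sum_{u=(t-\tau)_+}^{t-1}s_u.\tag{5}$$

**The table.** Fix $t$. For $l\ge0$, let $I_l$ be the set of labels in $[t-(l+1)n,\,t-ln)$. Define $b^l_j=\max\{q_j^u:u\in I_l,\ i_u=j\}$, with $\max\emptyset=0$. Then
$$\mathbb EN(b^l)^2\le\frac1n\sum_{u\in I_l}\mathbb E\|q^u_{i_u}\|^2+\frac\tau{n^2}\mathbb E\Big\|\sum_{u\in I_l}q^u_{i_u}\Big\|^2\le\frac{6K}n\sum_{u\in I_l}F_u,$$
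where the last step uses (4).

If an entry of $\hat\alpha^t_j$ was stored by some $u\in I_l$, then $j$ was not drawn in $[t-ln+\tau,\,t-\tau)$. This last event is independent of $b^l$ and has probability at most $e^{2-l}$. If the entry had not been overwritten at all, then $j$ was not drawn in $[0,t-\tau)$, which has probability at most $e^{1-t/n}$.

Lemma 1(d) and Minkowski's inequality give
$$\sqrt{h_t}\le Ce^{-t/(2n)}\sqrt{h_0}+C\sum_le^{-l/2}\big(\mathbb EN(b^l)^2\big)^{1/2}.$$
By Cauchy–Schwarz,
$$h_t\le Ce^{-t/n}h_0+\frac{CK}n\sum_{u<t}e^{-(t-u)/(2n)}F_u.$$

**Summation.** For a sequence $y$ and a horizon $T$, write $[y]=\sum_{t\le T}e^{\rho t}y_t$. Since $\rho\le1/(4n)$, the last bound gives $[s]\le CK[F]+Cnh_0$. Since $1-\gamma\mu/2\le e^{-\rho}$, the weighted sum of (5) telescopes to $\gamma[F]\le r_0+C\gamma^2[s]$.

If $\gamma K\le c$ with $c$ small, it follows that $[F]\le2r_0/\gamma+C\gamma nh_0$. Keeping only the term $t=T$ proves the theorem. ∎

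## C Proof of Theorem 2

Let $\varepsilon\le1/200$ be an absolute constant, to be fixed in C.5. Until then, $C$ does not depend on $\varepsilon$. Take $c=\varepsilon^2$ and $K=\varepsilon^2/\gamma$. The hypotheses become
$$\tau\le\varepsilon^2n,\qquad K\ge L+\tau\Lambda+\sqrt{\tau\Sigma}.$$
We normalize $f(x^*)=0$.

### C.1 Blocks, snapshots and increments

Iteration $t$ belongs to block $k(t)=\lfloor t/\tau\rfloor$, and $W_k$ is the set of labels in block $k$. *Snapshot* $k$ is the content $(z_k,\alpha^k,m_k)$ of the memory just before draw $k\tau$. For $k<0$, it is the initial content and $W_k$ is empty. At snapshot $k$, all blocks up to $k-2$ have finished and block $k$ has not started.

Write $u\prec t$ if $u$ finishes reading before $t$ does. This is a random total order. Iteration $t$ can see a write of $u$ only if $u\prec t$. By Assumption 1,
$$u\prec t\ \Longrightarrow\ k(u)\le k(t)+1.\tag{6}$$

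A *state* is a triple $w=(w^x,w^\alpha,w^m)$ consisting of a vector, a table and a vector. Its norm is
$$\|w\|^2=\frac\varepsilon{\gamma^2}\|w^x\|^2+nN(w^\alpha)^2+n\|w^m\|_\star^2.$$
On nonnegative states, this agrees with the Euclidean norm obtained by deleting the absolute values in $N$. The corresponding inner product of two nonnegative states is nonnegative.

For a family $V=(V_i)_{i\le n}$ of nonnegative states, we also write $N(V)^2=\frac1n\sum_i\|V_i\|^2+\tau\|\bar V\|^2$. If such a family, or a nonnegative table, is independent of the samples of block $k$, then expanding the square gives
$$\mathbb E\Big\|\sum_{t\in W_k}V_{i_t}\Big\|^2\le\tau\,\mathbb EN(V)^2.\tag{7}$$

Let $E_ib$ be the table with $b$ in position $i$ and zeros elsewhere. The absolute increments and their sums are
$$U_t=\big(\gamma|g_t|,\ E_{i_t}|\delta_t|,\ |\delta_t|/n\big),\qquad R_k=\sum_{t\in W_k}U_t,\qquad P_{t,r}=\sum_{u\prec t,\ k(u)\ge r-1}U_u.$$
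For every $r\le k(t)$, each value read by $t$ differs from its value in snapshot $r$ by at most the corresponding entry of $P_{t,r}$. We abbreviate $P_t=P_{t,k(t)}$. By (6), $P_t\le R_{k-1}+R_k+R_{k+1}$ for $t\in W_k$.

For a table $q$ and a vector $b$, let
$$\mathcal U_i(q,b)=\big(\gamma(q_i+D_ib),\ E_iq_i,\ q_i/n\big).$$
Writing $Mx=(M_ix)_i$, define
$$T_iw=\mathcal U_i(Mw^x+w^\alpha,\,w^m),\qquad V_i^r=\mathcal U_i\big(|\nabla(z_r)-\alpha^r|,\,|m_r|\big).$$
Each $T_i$ is linear with nonnegative coefficients. The majorant property gives
$$U_t\le V^r_{i_t}+T_{i_t}P_{t,r}\qquad\text{for all }r\le k(t).\tag{8}$$

Finally, define
$$\mathcal E_k=N(\nabla(z_k)-\alpha^k)^2+\varepsilon\|m_k\|_\star^2,\qquad\omega_k=\mathbb E\mathcal E_k,\qquad\Omega_k=\sum_{\ell\ge0}2^{-\ell}\omega_{k-\ell}.$$
Note that $\Omega_{k-1}\le2\Omega_k$.

**Lemma 2.** We have $N(V^k)^2\le8\mathcal E_k$. For every state $w\ge0$,
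$$N(Mw^x)^2+N(w^\alpha)^2+\|w^m\|_\star^2\le\frac{\varepsilon^2}\tau\|w\|^2,\qquad N((T_iw)_i)^2\le\frac{16\varepsilon^2}\tau\|w\|^2.\tag{9}$$

*Proof.* The first part of (9) follows from $1/n\le\varepsilon^2/\tau$ and
$$N(Mw^x)^2\le(\Sigma+\tau\Lambda^2)\|w^x\|^2\le\frac{K^2}\tau\|w^x\|^2=\frac{\varepsilon^4}{\tau\gamma^2}\|w^x\|^2.$$

Now let $q,b\ge0$. The $x$-components contribute $\varepsilon N((q_i+D_ib)_i)^2$ to $N((\mathcal U_i(q,b))_i)^2$. For the other two components, $nN(E_iq_i)^2$ and $n\|q_i/n\|_\star^2$ are each at most $2\|q_i\|^2$. Their means $q/n$ and $\bar q/n$ contribute at most $2(\tau/n)N(q)^2$. Hence
$$N((\mathcal U_i(q,b))_i)^2\le8\big(N(q)^2+\varepsilon\|b\|_\star^2\big).$$
This gives the two remaining claims. ∎

### C.2 Read errors under adaptive scheduling

**Lemma 3 (Chain bound).** Let $Q_1,\dots,Q_n$ be fixed linear maps with nonnegative coefficients, from states to states or from states to vectors. Suppose $N((Q_iw)_i)^2\le\sigma^2\|w\|^2/\tau$ for all $w\ge0$. Then
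$$\mathbb E\Big\|\sum_{t\in W_k}Q_{i_t}P_t\Big\|^2\le C\sigma^2\tau\,\Omega_k.$$

*Proof.* **Expansion.** Apply (8) with $r=k-1$ to every increment in $P_t$. Apply it with $r=k-2$ to the increments that then appear, and continue in this way. We obtain
$$\sum_{t\in W_k}Q_{i_t}P_t\le\sum_{\ell\ge1}Z_\ell,\qquad Z_\ell=\sum Q_{i_{u_0}}T_{i_{u_1}}\cdots T_{i_{u_{\ell-1}}}V^{k-\ell}_{i_{u_\ell}}.$$
The inner sum runs over chains $u_0\succ\dots\succ u_\ell$ with $u_0\in W_k$ and $k(u_j)\ge k-j$. The labels of a chain are distinct and, by (6), lie in blocks at most $k+1$. The expansion therefore terminates.

**Counting pairs of chains.** Expand $\|Z_\ell\|^2$ over pairs of chains. Since $\prec$ is total, the union of a pair is a chain $v_1\succ\dots\succ v_\nu$ with $\ell+1\le\nu\le2\ell+2$. The pair is recovered by marking each $v_j$ as belonging to the first chain only, the second only, or both. There are at most $3^\nu$ markings.

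Call a sequence of distinct labels *admissible* if it lies in blocks $k-\ell,\dots,k+1$ and satisfies $k(v_{j+1})\le k(v_j)+1$. This notion is deterministic, and by (6) every union above is admissible.

For an admissible sequence, the integers $k(v_j)-j$ are nonincreasing and lie in $[k-\ell-\nu,\,k]$. There are $\binom{\ell+2\nu}\nu\le8^\nu$ such integer sequences. Hence there are at most $(8\tau)^\nu$ admissible sequences of length $\nu$.

All the inner products are nonnegative. We may therefore bound $\|Z_\ell\|^2$ by the sum over *all* marked admissible sequences with $\ell+1$ labels on each side. The index set of this sum no longer depends on the schedule.

**One term.** Fix a marked sequence and condition on the history at snapshot $k-\ell$. Then $V^{k-\ell}$ is fixed, and the $\nu$ samples are independent and uniform by Property 1.

Each side has $\nu-\ell-1$ labels absent from the other side. Averaging over their samples replaces the corresponding factors by their means. What remains is $\mathbb E\langle Y,Y'\rangle$, where each of $Y,Y'$ is a product of independent factors.

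Bound $\mathbb E\|Y\|^2$ by removing factors from the left, using the hypothesis on $Q$ and Lemma 2. A random factor $Q$, $T$ or $V$ costs at most $\sigma^2/\tau$, $16\varepsilon^2/\tau$ or $8\mathcal E_{k-\ell}$, respectively. By the definition of $N$, an averaged factor costs at most $1/\tau$ times these amounts. The same bound holds for $Y'$. By Cauchy–Schwarz, the term has expectation at most
$$8\sigma^2(4\varepsilon)^{2\ell-2}\,\tau^{-\ell}\,\tau^{-(\nu-\ell-1)}\,\omega_{k-\ell}=8\sigma^2(4\varepsilon)^{2\ell-2}\tau^{1-\nu}\omega_{k-\ell}.$$

**Summation.** Multiplying by $(24\tau)^\nu$ and summing over $\nu\le2\ell+2$ gives
$$\mathbb E\|Z_\ell\|^2\le C\sigma^2\tau(96\varepsilon)^{2\ell-2}\omega_{k-\ell}.$$
Finally, $\|\sum_\ell Z_\ell\|^2\le\sum_\ell2^\ell\|Z_\ell\|^2$ and $96\varepsilon\le1/2$. ∎

Define the read error and the bias of a block by
$$e_t=M_{i_t}P_t^x+(P_t^\alpha)_{i_t},\qquad b_k=\mathbb E\Big[\sum_{t\in W_k}\big(g_t-f_{i_t}'(\hat x_t)\big)\,\Big|\,\mathcal F_{k\tau}\Big].$$

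**Lemma 4.** For all $k\ge0$, we have $\Omega_{k+1}\le C\Omega_k$ and
$$\mathbb E\|R_k^x\|^2\le\frac{C\gamma^2\tau}\varepsilon\Omega_k,\qquad\mathbb E\Big\|\sum_{t\in W_k}e_t\Big\|^2\le C\varepsilon^2\tau\Omega_k,\tag{10}$$
$$\mathbb E\|m_k-\bar\alpha^k\|_\star^2\le\frac{C\tau}n\Omega_k,\qquad\mathbb E\|b_k\|^2\le\frac{C\tau^2}n\Omega_k.\tag{11}$$

*Proof.* Sum (8) over $W_k$ with $r=k$. Then (7) and Lemma 3 with $Q=T$ give $\mathbb E\|R_k\|^2\le C\tau\Omega_k$, which contains the first bound in (10). The second is Lemma 3 with $Q_iw=M_iw^x+w_i^\alpha$ and $\sigma^2=2\varepsilon^2$.

Snapshots $k$ and $k+1$ differ by at most $R_{k-1}+R_k$. By (9), $\mathcal E_{k+1}\le2\mathcal E_k+C\|R_{k-1}+R_k\|^2/\tau$. Thus $\Omega_{k+1}=\omega_{k+1}+\Omega_k/2\le C\Omega_k$.

A finished iteration adds the same vector to $m$ and to $\bar\alpha$. Hence $|m_k-\bar\alpha^k|\le R_{k-1}^m$, which gives the first bound in (11).

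For $t\in W_k$, the vector $g_t-f_{i_t}'(\hat x_t)$ differs from $D_{i_t}m_k-\alpha^k_{i_t}$ by at most $Q_{i_t}P_t$, where now $Q_iw=w_i^\alpha+D_iw^m$. Lemma 3 applies with $\sigma^2=2\tau/n$. By Jensen's inequality,
$$\mathbb E\|b_k\|^2\le2\tau^2\,\mathbb E\|m_k-\bar\alpha^k\|^2+\frac{C\tau^2}n\Omega_k.$$
Since $\tau\|\cdot\|^2\le\|\cdot\|_\star^2$, the second bound in (11) follows. ∎

### C.3 Lyapunov function and recursive inequality

Set
$$\eta=\frac{\varepsilon n}K,\qquad\theta=\frac{\gamma\tau}\eta=\frac{\varepsilon\tau}n,\qquad\pi=\frac\theta{1+\theta},\qquad\zeta=\tfrac14\min\{1,\eta\mu\}.$$
Let $\tilde z$ minimize $f(y)+\|y-z\|^2/(2\eta)$ over $y$, so that $z-\tilde z=\eta f'(\tilde z)$. Define the proximal gap
$$\Gamma(z)=f(z)-f(\tilde z)-\frac{\|z-\tilde z\|^2}{2\eta}=B(z,\tilde z)+\frac\eta2\|f'(\tilde z)\|^2.$$
It satisfies
$$\frac{\|z-\tilde z\|^2}{2\eta}\le\Gamma(z),\qquad\zeta f(z)\le\Gamma(z),\qquad\varepsilon\|f'(z)\|_\star^2\le8K\Gamma(z).\tag{12}$$

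The first bound is immediate. For the second, test the minimization with $y=z+2\zeta(x^*-z)$. Convexity and $\|z-x^*\|^2\le2f(z)/\mu$ give $\Gamma(z)\ge(2\zeta-4\zeta^2/(\eta\mu))f(z)\ge\zeta f(z)$. For the third, Lemma 1 gives $\|f'(z)\|_\star^2\le4KB(z,\tilde z)+4n\|f'(\tilde z)\|^2$, and $n=K\eta/\varepsilon$.

**The anchor.** Let $y_0=x_0$. Using independent coins that are also independent of the execution, set $y_{k+1}=\tilde z_k$ with probability $\pi$, and $y_{k+1}=y_k$ otherwise. Thus $y_k$ depends only on the coins and on earlier snapshots.

Let $x_k=x_0-\gamma\sum_{t<k\tau}g_t$ be the virtual iterate at the start of block $k$. It may depend on later samples. We control it through the pathwise bounds $|x_k-z_k|\le R_{k-1}^x$ and $|x_{k+1}-x_k|\le R_k^x$. Define
$$F_k=\mathbb Ef(z_k),\qquad Y_k=\mathbb Ef(y_k),\qquad\Gamma_k=\mathbb E\Gamma(z_k),\qquad\Psi_k=\frac{\mathbb E\|x_k-y_k\|^2}{2\eta},$$
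$$\phi_k=\mathbb EN(\nabla(z_k)-\nabla(y_k))^2,\qquad\mathcal L_k=\Psi_k+(1+\zeta/4)Y_k.$$

**Lemma 5.** With $\varrho=\pi\zeta/5$, for all $k\ge0$,
$$\mathcal L_{k+1}\le(1-\varrho)\mathcal L_k-\frac\pi{4K}(\phi_k+K\Gamma_k)+\frac{C\pi\varepsilon}K\Omega_k.$$

*Proof.* Abbreviate $\Xi=\varepsilon\Omega_k/K$ and $e=\sum_{t\in W_k}e_t$. All sums over $t$ below run over $W_k$. Lemma 4 gives
$$\eta^{-1}\mathbb E\|R_l^x\|^2\le C\theta\,\Xi\qquad\text{for }l\in\{k-1,k,k+1\}.\tag{13}$$

The three-point identity reads
$$\langle f_i'(\hat x),z-y\rangle=f_i(z)-f_i(y)+B_i(y,\hat x)-B_i(z,\hat x).$$
It involves $\hat x$ only on $S_i$. With $\mathcal B=\mathbb E\sum_tB_{i_t}(y_k,\hat x_t)$, it yields
$$\mathbb E\Big\langle z_k-y_k,\sum_tg_t\Big\rangle=\tau(F_k-Y_k)+\mathcal B-\mathbb E\sum_tB_{i_t}(z_k,\hat x_t)+\mathbb E\langle z_k-y_k,b_k\rangle.\tag{14}$$
We bound the last three terms in turn.

*The term $\mathcal B$.* Let $a=|\nabla(z_k)-\nabla(y_k)|$. Then $a_{i_t}\le|f_{i_t}'(\hat x_t)-f_{i_t}'(y_k)|+e_t$. Since $e_t\ge0$, we have $\sum_t\|e_t\|^2\le\|e\|^2$. The first part of Lemma 1(b) gives
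$$\tau\,\mathbb E\frac1n\sum_j\|a_j\|^2\le4L\mathcal B+2\mathbb E\|e\|^2.$$
The second part, with $h=\bar a/\Lambda$, gives $\tau\mathbb E\|\bar a\|^2\le2\Lambda\mathcal B+2\mathbb E\langle e,\bar a\rangle$. By Young's inequality,
$$\tau^2\,\mathbb E\|\bar a\|^2\le4\tau\Lambda\mathcal B+4\mathbb E\|e\|^2.$$
Adding the two displays and using (10), we get $\mathcal B\ge\tau\phi_k/(4K)-C\tau\Xi$.

*The read error.* We have $B_{i_t}(z_k,\hat x_t)\le\langle M_{i_t}P_t^x,P_t^x\rangle$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E\sum_tB_{i_t}(z_k,\hat x_t)\le\mathbb E\langle e,R_{k-1}^x+R_k^x+R_{k+1}^x\rangle\le C\tau\gamma\sqrt\varepsilon\,\Omega_k\le C\tau\Xi.$$

*The bias.* By Young's inequality, (11) and (13),
$$\mathbb E|\langle z_k-y_k,b_k\rangle|\le\frac\tau{8\eta}\mathbb E\|z_k-y_k\|^2+\frac{2\eta}\tau\mathbb E\|b_k\|^2\le\frac\tau2\Psi_k+C\tau\Xi.$$

*Keeping the anchor.* Expanding the square gives
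$$\|x_{k+1}-y_k\|^2\le\|x_k-y_k\|^2-2\gamma\Big\langle z_k-y_k,\sum_tg_t\Big\rangle+\|R_{k-1}^x\|^2+2\|R_k^x\|^2.$$
Inserting (13), (14) and the three bounds above,
$$\frac{\mathbb E\|x_{k+1}-y_k\|^2}{2\eta}\le\Big(1+\frac\theta2\Big)\Psi_k-\theta\Big(F_k-Y_k+\frac{\phi_k}{4K}\Big)+C\theta\Xi.\tag{15}$$

*Resetting the anchor.* We have $\|x_{k+1}-\tilde z_k\|^2\le\frac32\|z_k-\tilde z_k\|^2+3\|x_{k+1}-z_k\|^2$. With (12) and (13), this gives
$$\mathbb E\Big[f(\tilde z_k)+\frac{\|x_{k+1}-\tilde z_k\|^2}{2\eta}\Big]\le F_k-\frac{\Gamma_k}2+C\Xi.\tag{16}$$

Average the two cases using (15) and (16). Since $(1-\pi)\theta=\pi$, the terms in $F_k$ cancel:
$$Y_{k+1}+\Psi_{k+1}\le Y_k+\Big(1-\frac\pi2\Big)\Psi_k-\pi\Big(\frac{\Gamma_k}2+\frac{\phi_k}{4K}\Big)+C\pi\Xi.$$
Add $\zeta/4$ times the inequality $Y_{k+1}\le(1-\pi)Y_k+\pi F_k$. The lemma follows from $\zeta F_k\le\Gamma_k$ and $\frac12\Psi_k+\frac\zeta4Y_k\ge\frac\zeta5\mathcal L_k$. ∎

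### C.4 The table

Let $H_k=\mathbb EN(\alpha^k-\nabla(z_k))^2$ and $J=\lceil4n/\tau\rceil+3$. Then $\tau J\le8n$ and $\pi J\le8\varepsilon$.

**Lemma 6.** For $k\ge0$, put $k'=(k-J)_+$ and $k''=(k-J+2)_+$. Then
$$H_k\le\tfrac18H_{k''}+6H_0\mathbf 1_{k<J}+C(\phi_k+\phi_{k''})+\frac CJ\sum_{l=k'}^{k-1}(\phi_l+\varepsilon\Omega_l),\tag{17}$$
$$\omega_k\le4H_k+24K\Gamma_k+C\varepsilon\Omega_k.\tag{18}$$

*Proof.* Write $y=y_{k'}$ and let $k'\le l\le k$. The event that no reset occurs between $k'$ and $l$ is independent of $(z_l,y)$ and has probability at least $1/2$. On this event $y_l=y$. Therefore
$$\mathbb EN(\nabla(z_l)-\nabla(y))^2\le2\phi_l.\tag{19}$$

Consider an entry $[\alpha_j]_v$ with $v\in S_j$. There are two cases.

*No write reaches it between snapshots $k''$ and $k$.* Its value is then unchanged, and $j$ was not drawn in blocks $k'',\dots,k-2$. Let $\chi_j$ be the indicator that $j$ was not drawn in these blocks.

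*Some write reaches it in that period.* That writer belongs to a block at least $k''-1$. Among all iterations that wrote to the entry before snapshot $k$, let $t$ be the last for $\prec$. By (6), $k'\le k(t)\le k-1$.

The value at snapshot $k$ equals the value read by $t$, plus $[\delta_t]_v$, plus the other additions made since that read. The first two terms sum to $[f_j'(\hat x_t)]_v$. Every other addition comes from some $u\prec t$ that had not finished when $t$ started, so $k(u)\ge k(t)-1$. These additions are therefore dominated by $P_t^\alpha$. Consequently
$$\big|[\alpha_j^k-f_j'(y)]_v\big|\le[\xi_t]_v,\qquad\text{where }\xi_t=|f_{i_t}'(z_{k(t)})-f_{i_t}'(y)|+e_t.$$

Combining the two cases,
$$|\alpha_j^k-f_j'(y)|\le\chi_j|\alpha_j^{k''}-f_j'(y)|+q_j,\qquad q_j=\max\{\xi_t:i_t=j,\ k'\le k(t)<k\}.$$

We first bound $q$. Summing over the labels with $k'\le k(t)<k$, and using $\xi_t\ge0$ and $\tau J\le8n$,
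$$N(q)^2\le\frac1n\sum_t\|\xi_t\|^2+\frac\tau{n^2}\Big\|\sum_t\xi_t\Big\|^2\le\frac9n\sum_{l=k'}^{k-1}\Big\|\sum_{t\in W_l}\xi_t\Big\|^2.$$
By (7), (10) and (19), $\mathbb EN(q)^2\le\frac CJ\sum_{l=k'}^{k-1}(\phi_l+\varepsilon\Omega_l)$.

The vector $\chi$ is independent of $(\alpha^{k''},y)$. If $k\ge J$, then $\mathbb E\chi_j=(1-1/n)^{(J-3)\tau}\le e^{-4}$. By Lemma 1(d) and (19), the term containing $\chi$ then has expected squared norm at most $e^{-4}(2H_{k''}+4\phi_{k''})$. The same holds for $k\in\{J-2,J-1\}$. If $k<J-2$, then $k''=0$ and $y=z_0$, so that squared norm is at most $H_0$.

Now use $(a+b+c)^2\le3(a^2+b^2+c^2)$ on these two terms and on $N(\nabla(y)-\nabla(z_k))$. Since $6e^{-4}<1/8$, we obtain (17).

For (18), Lemma 1(a) gives
$$\|m_k\|_\star\le\|m_k-\bar\alpha^k\|_\star+N(\alpha^k-\nabla(z_k))+\|f'(z_k)\|_\star.$$
Square this and apply (11) and (12). ∎

### C.5 End of the proof

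Fix a horizon $T$ and write $[a]=\sum_{k=0}^T(1-\varrho)^{-k}a_k$. Since $\varrho J\le8\varepsilon$, we have $(1-\varrho)^{-J}\le3/2$. Shifting an index by at most $J$ thus changes its weight by a factor of at most $3/2$.

Summing the geometric series that defines $\Omega$, with $\omega_k=\omega_0$ for $k<0$, gives $[\Omega]\le8[\omega]$. Summing (17), with $\phi_0=0$, gives
$$[H]\le\tfrac3{16}[H]+C[\phi]+C\varepsilon[\Omega]+CJH_0.$$
Together with (18), this yields
$$[\Omega]\le C[\phi+K\Gamma]+C\varepsilon[\Omega]+CJH_0.$$
The weighted sum of Lemma 5 telescopes to
$$[\phi+K\Gamma]\le4K\mathcal L_0/\pi+C\varepsilon[\Omega].$$

Substitute the last inequality into the previous one, and fix $\varepsilon$ so small that the total coefficient of $[\Omega]$ on the right is at most $1/2$. From now on $C$ may depend on this absolute constant. Since $\mathcal L_0\le2f(x_0)$ and $1/K=\gamma/\varepsilon^2$,
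$$[\Gamma]+\frac{[\Omega]}K\le\frac{Cn}\tau\big(f(x_0)+\gamma H_0\big).\tag{20}$$

Let $t\in W_k$. Then $|X_t-z_k|\le R_{k-1}^x+R_k^x$. Since $f$ is $\Lambda$-smooth, $f(X_t)\le2f(z_k)+\Lambda\|X_t-z_k\|^2$. Using $\tau\Lambda\le K$, (10), (12), and (20) with $T=k$, we obtain
$$\mathbb Ef(X_t)\le\frac{2\Gamma_k}\zeta+\frac{C\Omega_k}K\le\frac{Cn}\zeta e^{-\varrho k}\big(f(x_0)+\gamma H_0\big).$$

Finally, $\eta=\gamma n/\varepsilon$ gives $\zeta/n\ge\frac14\min\{1/n,\gamma\mu\}$. Hence $n/\zeta\le C/\rho$ and
$$\frac\varrho\tau\ge\frac{\varepsilon\zeta}{10n}\ge\frac\varepsilon{40}\min\{1/n,\gamma\mu\}\ge\rho.$$
Since $k\tau\ge t-\tau$ and $\rho\tau\le1$, the bound of the theorem follows. For linear models, (2) gives $\sqrt{\tau\Sigma}\le\frac12(L+\tau\Lambda)$. ∎

## D Proofs of Corollary 3 and Proposition 4

**Corollary 3.** It suffices that the denominator of the step size be $O(\max\{L,n\mu\})$, since then $\gamma\mu=\Omega(\min\{1/\kappa,1/n\})$.

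In the first row this is the stated condition. In the second row it follows from the last sentence of Theorem 2. There the requirement $\tau\le cn$ is automatic, because $\Lambda\ge\max\{L/n,\mu\}$. In the third row it follows from $\Lambda\le Ls\Delta$ and $\Sigma\le L^2s^2\Delta$. ∎

**Proposition 4.** Since $A\ge0$, the Hessian $H=A^\top A/n+\lambda I$ has largest eigenvalue $\Lambda$. Let $x_0-x^*$ be the sum of unit eigenvectors for $\mu$ and $\Lambda$.

Run the iterations in batches of $\tau$. Within a batch all reads precede all writes, and each batch finishes before the next starts. This schedule satisfies Assumption 1. Between batches $m=\bar\alpha$, so the updates of both algorithms are unbiased. Therefore
$$\mathbb EX_{k\tau}-x^*=(I-\gamma\tau H)^k(x_0-x^*).$$
For every $\gamma$,
$$\max\{|1-\gamma\tau\mu|,\,|1-\gamma\tau\Lambda|\}\ge\frac{\Lambda-\mu}{\Lambda+\mu}\ge e^{-3\mu/\Lambda},$$
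where the last step uses $\Lambda\ge3\mu$. Strong convexity and Jensen's inequality now give $\mathbb Ef(X_{k\tau})-f(x^*)\ge\frac\mu2e^{-6k\mu/\Lambda}$. ∎
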